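# The Minimax Regret of Batched Bandits with Crowd Externalities

Claude

*Autonomous unpublished manuscript*

## Abstract

In a batched bandit with crowd externalities, the arms pulled in one batch determine how many subjects arrive in the next, up to a capacity $N$, and an empty crowd never returns. Existing guarantees depend on gaps and are relative to a deterministic approximation of the dynamics. We determine, up to logarithmic factors, the minimax regret against the true optimal policy, with no gap assumption. With $K$ arms, effective horizon $T$ and a full initial crowd, it is
$$N^2\,(T/N)^{\max(2/3,\;1-1/K)}$$
for horizons from nearly linear to exponential in $N$. Thus sublinear regret is achievable from a single trajectory without any safe arm, but $\sqrt T$ is impossible even with two arms. We also determine how the exponent depends on the initial crowd, and the minimax rate in each of the three cases of the model. For containment problems, where every pull is a cost, the rate from a full crowd is $N^{4/3}T^{2/3}$ for every $K$.

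## 1 Introduction

This paper studies the variant of batched bandits (Perchet et al., 2016) introduced by Laroche, Safsafi, Féraud and Broutin (2021). Each pull returns a reward and a *growth*, which is the number of subjects it enrolls for the next batch. The crowd is therefore a controlled branching process with a ceiling. The following example shows where the difficulty lies.

**Example 1 (A service near replacement level).** On average, each user brings back slightly more than one user the next day. There are two offers.

- Arm 1 is the regular offer.
- Arm 2 is a less profitable retention offer. Its growth is either slightly better or slightly worse.

While the crowd is large, Arm 2 is not worth its price. When a fluctuation brings the crowd near extinction, all future income is at stake and even a tiny difference in growth matters. Such crises are too rare to reveal which offer is better, so the agent must pay for that information in advance.

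**Assumption 1.**

- A1(i) Pulls are independent, with a fixed law for each arm. Their outcomes are observed at the end of the batch.
- A1(ii) Rewards lie in $[-1,1]$ and growths in $\{0,\dots,b\}$.
- A1(iii) Under every arm, the growth is $0$ with probability at least $p$.

The first two items are those of the original analysis. The third cannot simply be dropped. If all rewards equal 1, one unknown arm has growth exactly 1, and the others have growth 0, then the first batch already forces linear regret.

Laroche et al. solve a deterministic *on-expectation* version of the problem. They bound the regret of an unbatched UCB algorithm relative to that solution by $\mathcal O(\max(K\ln T,\sqrt{T\ln T}))$, with constants that depend on gaps. This leaves open whether one can approach the true optimum uniformly over instances. The on-expectation policy does not (Remark 1). They also ask about the regret when the case is known, as in epidemic control.

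Several other bandit models involve a resource that can run out. In bandits with replenishable knapsacks, Kumar and Kleinberg (2022) obtain logarithmic regret, given a risk-free replenishing arm and drifts bounded away from zero. In departing bandits (Ben-Porat et al., 2022), a lost user is followed by a new one. In branching reinforcement learning (Du and Chen, 2022), the process restarts at each episode. The closest model is the survival bandit of Riou, Honda and Sugiyama (2022). They show that, for a fixed initial budget, sublinear regret is impossible, and they study Pareto optimality instead. We borrow their idea of dividing the initial resource among the arms. Their budget has no ceiling, so a successful agent outgrows the risk of ruin. Under a ceiling the risk keeps returning, and it has to be both estimated and traded against income.

Section 2 formalizes the problem and states the minimax rates (Theorem 1). Section 3 bounds the effect of model errors on the exact optimal value (Theorem 2), which is the main technical step. Section 4 gives the algorithms (Theorem 3), and Section 5 the matching lower bounds (Theorem 4). The appendix proves the properties used along the way.

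## 2 Problem formalization

### 2.1 Problem statement

At time $t$, the agent sees the crowd $X_t\in\{0,\dots,N\}$ and assigns $a_{t,k}$ subjects to Arm $k$, with $\sum_k a_{t,k}=X_t$. If $S_t$ is the total growth of the batch, then $X_{t+1}=\min(S_t,N)$. Arm $k$ has mean reward $r_k$ and growth law $\nu_k$, of mean $1+\mu_k$. We call $\mu_k$ its *drift* and set $\Delta_k=\max(-\mu_k,0)$.

The discount is $\gamma=1-1/T$. We write $\langle Y_t\rangle=\mathbb E\sum_{t\ge0}\gamma^tY_t$. As in Problem 1 of Laroche et al., the value of an algorithm $\mathfrak A$ is $V^{\mathfrak A}(x_0)=\langle\sum_k a_{t,k}r_k\rangle$. The optimal value of the stochastic problem with known arms is $V^*$.

**Problem 1.** For a class $\mathcal M$ of instances satisfying Assumption 1, determine
$$\mathfrak R(\mathcal M)=\inf_{\mathfrak A}\sup_{M\in\mathcal M}\big(V_M^*(x_0)-V_M^{\mathfrak A}(x_0)\big).$$
Algorithms may be randomized, and they know $N$ and $T$.

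*Notations.* Fix $K\ge2$, $b\ge2$, $p\in(0,1/8]$ and $\alpha\in(0,1]$, and let $x_0=\lceil\alpha N\rceil$. Constants $c,C>0$ depend only on these four parameters and may change from line to line. Set
$$\tau=T/N,\qquad L=\ln T.$$
We write $A\lesssim B$ for $A\le CL^CB$, and $A=\tilde\Theta(B)$ if also $B\lesssim A$. Throughout, $N$ exceeds a large constant and $N\le T\le e^{N/2}$. Telescoping gives, for every function $f$ on $\{0,\dots,N\}$ and every policy,
$$|\langle f(X_{t+1})-f(X_t)\rangle|\le2(\max f-\min f).\tag{1}$$

### 2.2 The three cases and their rates

We use the classification of Laroche et al.

- **Case (a):** every $r_k\le0$.
- **Case (b):** some $r_k>0$, but no mixture of arms has both nonnegative drift and positive reward.
- **Case (c):** some mixture has both.

**Theorem 1 (Minimax regret).** There are constants $N_0,C_0$ such that, for $N\ge N_0$ and $N\ln^{C_0}N\le T\le e^{N/2}$:

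| Class $\mathcal M$ | $\mathfrak R(\mathcal M)$ |
|---|---|
| Case (a) | $\tilde\Theta\big(N^2\tau^{\max(2/3,\,1-\alpha)}\big)$ |
| Case (b) | $\tilde\Theta(N^2)$ |
| Case (c), or all instances | $\tilde\Theta\big(N^2\tau^{\max(2/3,\,1-\alpha/K)}\big)$ |

For comparison, linear regret is $NT=N^2\tau$. The theorem follows from Theorems 3 and 4.

## 3 Analysis

Near extinction, one subject can be worth a constant fraction of the whole value. This section shows that, averaged along any trajectory, a subject is nevertheless worth $\lesssim N$.

### 3.1 Properties of the crowd

**Definition 1 (Survival exponent).** For a growth variable $G$, let $\phi(u)=\ln\mathbb Ee^{-u(G-1)}$. The *exponent* of its law is the largest root of $\phi$. For Arm $k$ we write $\phi_k$ and $\theta_k$.

This is the Cramér–Lundberg coefficient of ruin theory. It lies in $[0,\ln(1/p)]$, because $\phi(u)\ge u+\ln p$. For a batch of size $x$,
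$$\mathbb Ee^{-uS}=\exp\Big(-ux+\sum_ka_k\phi_k(u)\Big).\tag{2}$$

**Property 1 (Exponents).** Consider a law satisfying Assumption 1, with drift $\mu$ and exponent $\theta$. Then $c\theta\le\max(\mu,0)\le C\theta$. For $0\le u\le1+\ln(1/p)$, we have $\phi''(u)\le C$, and:

- if $u\le\theta$, then $\phi(u)\le-cu(\theta-u)$;
- if $u\ge\theta$, then $\phi(u)\ge cu(u-\theta)$ and $\phi'(u)\ge cu$.

Whenever a number $\theta\in[1/N,\ln(1/p)]$ is specified, we write
$$W(x)=e^{-\theta x},\qquad\Lambda=N^2\min(\tau,e^{\theta N}).$$

**Property 2 (Lifetime).** A policy that starts from $x$ and uses only arms with $\theta_k\le\theta$ satisfies
$$\mathbb E\sum_tX_t\le CN^2e^{\theta N}(1-W(x)),\qquad\langle X_t\rangle\le C\Lambda(1-W(x)).$$

**Property 3 (Survival).** Let $Z_t$ be a branching process capped at $y$ and started from $z\le y$. Suppose its growth law has drift $\mu$ and satisfies $\phi(u)\le0$ for some $u>0$. For every stopping time $\sigma\le t$,
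$$\mathbb Ee^{-uZ_\sigma}\le e^{-uz}+uy(1+t\mu)e^{-uy}.$$
Hence $\mathbb P(\min_{j\le t}Z_j\le\ell)$ is at most $e^{u\ell}$ times the right-hand side.

**Property 4 (Exit).** Start from $x<y\le N$, and let $\sigma$ be the first time that $X_t=0$ or $X_t\ge y$. Suppose only arms with $\theta_k\ge\theta$ are used before $\sigma$. With $d=y-x+\sqrt{yL}+L$,
$$\mathbb E\sigma\le CLd,\qquad\mathbb P(X_\sigma=0)\le\min\Big\{W(x),\ \frac{C\theta d\,W(x)+T^{-8}}{1-W(y)}\Big\}.$$

Let $U=|V^*|$, extended by $U(x)=U(N)$ for $x>N$.

**Property 5 (Marginal value).** Let $\theta=\min_k\theta_k$ in Case (a), and $\theta=\max_k\theta_k$ otherwise.

1. $U$ is nondecreasing. In Case (a), $V^*=-U$, and otherwise $V^*=U$. This item does not need A1(iii).
2. If $\theta\le1/N$, then $U(x+1)-U(x)\le CN$.
3. If $\theta>1/N$, then $U(N)-U(x)\lesssim N^2+\Lambda W(x)$. Moreover, the total growth $S$ of any fixed batch satisfies
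$$\mathbb E[U(S+b)-U(S)]\lesssim N+\Lambda\theta\,\mathbb EW(S).$$

Since $\min(\tau,e^{\theta N})\le\tau^{1-\alpha}e^{\alpha\theta N}$, items 2 and 3 give
$$U(N)-U(x_0)\lesssim N^2\tau^{1-\alpha}.\tag{3}$$

An arm with a very negative drift cannot be sampled often without losing the crowd. It also needs less accuracy, because no policy can use it often. We quantify this with the weights
$$\omega_k=1+\Delta_k/\bar\mu,\qquad\bar\mu=\max(1/N,\mu_1,\dots,\mu_K).$$

**Property 6 (Occupation).** For every policy and initial crowd, $\langle\sum_k\omega_ka_{t,k}\rangle\le CNT$. If $\theta\ge1/N$ equals either $\min_k\theta_k$ or $\max_k\theta_k$, then also
$$\Lambda\theta\Big\langle W(S_t)\sum_k\omega_ka_{t,k}\Big\rangle\lesssim N^2T.$$

### 3.2 Near-optimality under model errors

**Theorem 2 (Model error).** Let $M$ satisfy Assumption 1, and let $M'$ satisfy A1(i–ii). Suppose that, for every $k$,
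$$\mathrm{TV}(\nu_k,\nu'_k)\le\eta\,\omega_k/N,\qquad|r_k-r'_k|\le\eta\,\omega_k/N,$$
where the weights are those of $M$. Then $\|V_M^*-V_{M'}^*\|_\infty\lesssim\eta NT$.

A uniform error $\epsilon$ therefore costs $\lesssim\epsilon N^2T$. The bound of Laroche et al. (their Theorem 2) can be as large as $NT^2(\epsilon+\sqrt{\ln x/x})$ at crowd $x$.

*Proof.* Values lie in $[-NT,NT]$, so we may assume $\eta\le\min(p/4,1/(4b))$.

**(I) Rewards.** By Property 6, replacing $r$ by $r'$ changes the value of every policy by at most $C\eta T$. From now on the rewards are $r'$.

**(II) Interpolation.** Let $\nu_k^\xi=(1-\xi)\nu_k+\xi\nu'_k$ for $\xi\in[0,1]$. Since $\omega_k/N\le1/N+\Delta_k\le2$, these laws satisfy Assumption 1 with $p/2$, and
$$|\mu_k^\xi-\mu_k|\le(1/N+\Delta_k)/4.$$
Hence $\bar\mu^\xi\le2\bar\mu$ and $\Delta_k^\xi\ge\frac34\Delta_k-\frac1{4N}$, which gives $\omega_k^\xi\ge\omega_k/3$.

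**(III) Derivative.** The optimal value $V_\xi^*(x)$ is the maximum of finitely many smooth functions of $\xi$, one for each deterministic stationary policy. It is therefore Lipschitz. At almost every $\xi$, its derivative equals that of the value of a policy optimal at $\xi$.

Differentiate the Bellman equation of that policy, one subject at a time. Let $k_i$ be the arm of subject $i$, and let $S_t^{-i}$ be the total growth of the other subjects. Since $U$ is monotone,
$$|\partial_\xi V_\xi^*(x)|\le\Big\langle\sum_{i\le X_t}\mathrm{TV}(\nu_{k_i},\nu'_{k_i})\big(U(S_t^{-i}+b)-U(S_t^{-i})\big)\Big\rangle,$$
where $U$ and the trajectory are those of instance $\xi$. By Property 5 and $W(S_t^{-i})\le CW(S_t)$, this is
$$\lesssim\frac\eta N\Big\langle\big(N+\Lambda\theta W(S_t)\big)\sum_k\omega_k^\xi a_{t,k}\Big\rangle.$$
The term in $W$ is absent when $\theta\le1/N$. By Property 6, the expression is $\lesssim\eta NT$. Integrate over $\xi$. ∎

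**Pessimistic planning.** Given $n_k$ samples of Arm $k$, set $\rho_k=4\sqrt{L/n_k}$. The *lower law* of the arm is obtained by adding $\rho_k$ to the empirical distribution function of its growth at $0,\dots,b-1$, and clipping to $[0,1]$. The *upper law* is obtained by subtracting $\rho_k$ instead.

The procedure PLAN lowers each empirical mean reward by $\rho_k$, clipping at $-1$. If some lowered reward is positive, it takes the lower laws, and otherwise it takes the upper laws. It returns an optimal policy $\pi$ of the resulting instance $M'$, or an arbitrary policy if some $n_k=0$. This is a finite MDP with $N+1$ states and at most $(N+1)^{K-1}$ actions per state.

We view the samples of each arm in each phase as read from a separate i.i.d. sequence. A phase is *accurate* if, for every arm and every $n\le T^3$, the first $n$ samples estimate the distribution function and the mean reward within $4\sqrt{L/n}$. By Hoeffding's inequality, this fails with probability at most $T^{-2}$. None of our phases uses more than $T^3$ samples.

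**Corollary 1.** If the data come from an accurate phase and $\rho_k\le\eta\omega_k/N$ for all $k$, then $\|V^*-V^\pi\|_\infty\lesssim\eta NT$.

*Proof.* The true rewards exceed those of $M'$. The true growth laws lie stochastically between the lower and upper laws. By Property 5(1), the true Bellman operator of $\pi$ can only increase $V^*_{M'}$, so $V^\pi\ge V^*_{M'}$. The errors in rewards and in total variation are at most $2b\rho_k$. Apply Theorem 2. ∎

## 4 Bandit algorithm

It remains to collect the data without losing the crowd. The algorithm first finds an arm with a nearly maximal exponent, and then uses that arm to protect the exploration of the others.

**Algorithm 1.** Set $x_1=\lfloor x_0/K\rfloor$, $t_1=\lceil NL^6\rceil$ and $t_2=\lceil N\tau^{2/3}\rceil$.

1. *Separate lineages, for $t_1$ batches.* Start with $Z_0^k=x_1$. At time $t$, give Arm $k$ to $Z_t^k$ subjects, and let $Z_{t+1}^k$ be their total growth, capped at $x_1$. By induction, $\sum_kZ_t^k\le X_t$. Give any remaining subjects Arm 1 and ignore their data.
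2. *Protected exploration, for $t_2$ batches.* Let $\hat\theta_k$ be the exponent of the lower law of Arm $k$ after Phase 1, and $\hat\Delta_k$ the negative part of its drift. Set
$$g\in\arg\max_k\hat\theta_k,\qquad\hat\theta=\max(\hat\theta_g,1/N),\qquad q_k=\frac1{L^2}\cdot\frac{\hat\theta}{\hat\theta+\hat\Delta_k}.$$
Each subject independently receives Arm $k$ with probability $q_k$, and Arm $g$ with the remaining probability.
3. *Commit.* Run PLAN on the data of Phase 2 and follow its policy.

**Theorem 3 (Upper bounds).** On every instance, Algorithm 1 has regret $\lesssim N^2(\tau^{2/3}+\tau^{1-\alpha/K})$. If Case (a) is known to hold, regret $\lesssim N^2(\tau^{2/3}+\tau^{1-\alpha})$ is achievable. If Case (b) is known to hold, regret $\lesssim N^2$ is achievable.

*Proof.* Let $\theta=\theta_{k^*}=\max_k\theta_k$. If $\theta\le1/N$, Property 2 bounds the regret of every algorithm by $CN^2$. So assume $\lambda:=\theta N>1$. Then $c\theta\le\bar\mu\le C\theta$, and every value is at most $C\Lambda$ in absolute value.

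Set $\ell=x_1/L$ and $u=\theta(1-1/L)$. Let $\mathcal G$ be the event that Phase 1 is accurate and that $Z^{k^*}$ stays above $\ell$ throughout it. Steps (I) and (II) work on $\mathcal G$.

**(I) Arm $g$ is almost the safest.** We have $n_{k^*}\ge t_1\ell$, so $\rho_{k^*}\le C/(NL^2)$. For $0\le v\le\theta$, the function $\phi$ of the lower law of $k^*$ is at most
$$\phi_{k^*}(v)+Cv\rho_{k^*}\le v\big(C\rho_{k^*}-c(\theta-v)\big).$$
Thus $\hat\theta_{k^*}\ge\theta-C\rho_{k^*}$. Stochastic domination gives $\hat\theta_k\le\theta_k$ for all $k$. Consequently,
$$\theta_g\ge\theta\Big(1-\frac1{2L}\Big),\qquad\theta/2\le\hat\theta\le\theta.$$

**(II) The exploration rates are large enough.** We claim that $\rho_k\le\max(\Delta_k,CL/N)$ after Phase 1. This is clear if $Z^k$ stayed above $\ell$. Otherwise $Z^k$ fell from $x_1$ to at most $\ell$ without touching its cap in between. So $G-1$ sums to at most $-cN$ over some run of consecutive samples. Accuracy, applied at both ends of the run, gives
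$$cN\le n_k(\Delta_k+2b\rho_k).$$
Substituting $n_k=16L/\rho_k^2$ proves the claim. Since $\Delta_k\le\hat\Delta_k\le\Delta_k+2b\rho_k$, we obtain
$$\frac c{L^3\omega_k}\le q_k\le\frac{2\theta}{L^2(\theta+\Delta_k)}.\tag{4}$$

**(III) Exploration is safe.** Given Phase 1, the crowd in Phase 2 is a capped branching process with a mixed growth law. On $\mathcal G$, Property 1 gives $\phi_g(u)\le-c\theta^2/L$. A Taylor expansion gives $e^{\phi_k(u)}-1\le C\theta(\theta+\Delta_k)$. By (4), the mixed law satisfies
$$\mathbb Ee^{-u(G-1)}-1\le-c\theta^2/L+C\theta^2/L^2\le0.$$

Let $F$ be the event that the crowd falls to $\ell$ or below in Phase 2, and let $X=X_{t_1+t_2}$. Apply Property 3 to $Z^{k^*}$, and then to Phase 2, which starts from $X_{t_1}\ge Z_{t_1}^{k^*}$. All drifts are at most $C\theta$. Hence each of $\mathbb P(\mathcal G^c)$, $\mathbb P(\mathcal G\cap F)$ and $\mathbb E[W(X);\mathcal G]$ is at most
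$$\delta:=T^{-2}+e^{u\ell}\Big[\big(1+ux_1(1+C\theta t_1)\big)e^{-ux_1}+uN(1+C\theta t_2)e^{-uN}\Big].$$
Substituting the parameters,
$$\delta\lesssim T^{-2}+\lambda^2e^{-(\alpha/K)\lambda(1-2/L)}+\tau^{2/3}\lambda^2e^{-\lambda(1-2/L)}.$$

For $\kappa\in\{\alpha/K,1\}$, we have
$$\min(\tau,e^\lambda)\,\lambda^2e^{-\kappa\lambda(1-2/L)}\lesssim\tau^{1-\kappa}.$$
If $\lambda\le4L/\kappa$, this follows from $\min(\tau,e^\lambda)\le\tau^{1-\kappa}e^{\kappa\lambda}$. For larger $\lambda$, it follows from $\lambda^2e^{-\kappa\lambda/2}\le C/T$. Therefore
$$\Lambda\delta\lesssim N^2(\tau^{1-\alpha/K}+\tau^{2/3}).\tag{5}$$

**(IV) The data suffice.** On $\mathcal G\setminus F$, Phase 2 serves at least $m=\lceil t_2\ell\rceil$ subjects. By (4) and $\omega_k\le2N$,
$$mq_k\ge\frac{cN^2\tau^{2/3}}{L^4\omega_k}\ge\frac{cT^{2/3}}{L^4}.$$
Apply Chernoff's bound to the first $m$ arm draws. Outside an event of probability $2T^{-2}$, Phase 2 is accurate and $n_k\ge mq_k/2$ for all $k$. Then $\rho_k\lesssim\tau^{-1/3}\omega_k/N$, and Corollary 1 gives $\|V^*-V^\pi\|_\infty\lesssim N^2\tau^{2/3}$.

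**(V) Total.** The regret is at most
$$2N(t_1+t_2)+\mathbb E[V^*(x_0)-V^*(X)]+\mathbb E[V^*(X)-V^\pi(X)].$$
The first term is $\lesssim N^2\tau^{2/3}$. In Case (a), the second is bounded by (3). In the other cases it is at most $\mathbb E[U(N)-U(X)]\lesssim N^2+\Lambda\delta$. The third is $\lesssim N^2\tau^{2/3}+\Lambda\delta$. Together with (5), this proves the first claim.

**Case (a) known.** Assign the arms cyclically until each has $n=\lceil N^2\tau^{2/3}\rceil$ samples or the crowd is extinct, and then run PLAN. Exploration costs at most $Kn+N$. By Corollary 1, the expected remaining cost exceeds $U(N)$ by an amount $\lesssim N^2\tau^{2/3}$. Conclude with (3).

**Case (b) known.** We first show that $V^*\le CN^2$. If $\max_k\mu_k\le1/N$, this follows from Properties 1 and 2. Otherwise let $m_k=\langle a_{t,k}\rangle$ under an optimal policy. By (1), $\sum_km_k\mu_k\ge-2N$. Adding $2N^2$ to the count of the fastest-growing arm gives a mixture with nonnegative drift, and hence nonpositive reward. So $\sum_km_kr_k\le2N^2$.

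Now sample each arm $\lceil N^2L\rceil$ times cyclically, and then always play the arm with the smallest empirical mean growth. In Case (b) some arm has negative drift. On accurate data, the chosen arm therefore has drift at most $C/N$, and by Property 2 it is pulled at most $CN^2$ more times in expectation. The total loss is $\lesssim N^2$. ∎

## 5 Lower bounds

**Theorem 4.** Under the conditions of Theorem 1, every algorithm has worst-case regret:

1. $\gtrsim N^2\tau^{2/3}$ in Case (a), and also in Case (c);
2. $\gtrsim N^2\tau^{1-\alpha/K}$ in Case (c), and $\gtrsim N^2\tau^{1-\alpha}$ in Case (a);
3. at least $cN^2$ in Case (b).

Let $\mathsf B_u$ be the law on $\{0,2\}$ with mass $e^u/(1+e^u)$ at 2. It satisfies $\phi(u)=0$, has drift $\tanh(u/2)$, and obeys A1(iii) for $u\le1$.

By the choice of $C_0$ and $N_0$, we may assume that $\tau$ exceeds any required fixed power of $L$. Define $\theta$ by
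$$e^{\theta N}=\tau/L^2.$$
Then $\theta N$ is large, $\theta N\le L$, and $\theta\le1/2$. Let $H(x)=\langle X_t\rangle$ for the crowd started from $\min(x,N)$ with growth law $\mathsf B_\theta$, and let $v=H(N)$.

**Lemma 1.** We have $v\gtrsim NT$, and for all $x$,
$$|H(x)-v(1-W(x))|\le CN^2L.\tag{6}$$
Moreover, let $|u-\theta|\le1/N$, and use $\mathsf B_u$ from $x$ until the time $\sigma$ at which the crowd reaches $0$ or $N$. Then
$$\mathbb E\sigma\le CNL,\qquad\big|v\,\mathbb E[\gamma^\sigma;X_\sigma=N]-v(1-e^{-ux})\big|\le CN^2L.\tag{7}$$

*Proof.* By Property 3, a crowd started from $N$ falls to $1/\theta$ or below within $T/L^5$ batches with probability at most
$$e\,(L^2/\tau)(1+L+\tau/L^3)\le1/2.$$
So $v\ge cNT/L^6$.

Property 4 gives $\mathbb E\sigma\le CNL$ and $\mathbb P(X_\sigma=0)\le e^{-ux}$. Since $e^{-uX_t}$ is a submartingale, $\mathbb P(X_\sigma=0)\ge e^{-ux}-e^{-uN}$. Property 2 gives $ve^{-uN}\le CN^2$, and $v(1-\gamma^\sigma)\le N\sigma$. This proves (7). Taking $u=\theta$ gives (6), because there are at most $N\sigma$ pulls before $\sigma$. ∎

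*Proof of Theorem 4(1).* We formalize Example 1. The exponent $2/3$ arises as in partial monitoring with a costly revealing action (Cesa-Bianchi, Lugosi and Stoltz, 2006), although here every outcome is observed.

Let $s=1$ for Case (c) and $s=-1$ for Case (a). Set
$$Q=N^2\tau^{2/3},\qquad\epsilon=Q^{-1/2}\le1/N,\qquad\text{so that }\epsilon N^2T=Q.$$
Define two instances $M_\pm$ with deterministic rewards.

- Arm 1 has reward $s/2$ and growth law $\mathsf B_\theta$.
- Every other arm has reward $(s-1)/2$ and growth law $\mathsf B_{\theta\pm s\epsilon}$.

Always playing Arm 1 has value $V^1=sH/2$ in both. Fix an algorithm, and let $R$ be the larger of its two regrets.

**(I) In $M_+$, one well-timed intervention gains $\gtrsim Q$.** Let $y=2\lceil1/\theta\rceil<x_0$. Play Arm 1 until the first time $\sigma_0$ that $X_t\le y$. Property 2 gives $y\,\mathbb E\sigma_0\le CNT/L^2$, so $\mathbb E\sigma_0\le CT/L$.

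Given the preceding state $z>y$, the variable $X_{\sigma_0}/2$ is binomial with $z$ trials and success probability above $1/2$, conditioned to be at most $y/2$. Its mass function is nondecreasing on that range. Hence $\mathbb P(X_{\sigma_0}\ge y/2)\ge1/2$, and
$$\mathbb E[\gamma^{\sigma_0};X_{\sigma_0}\ge y/2]\ge1/4.$$

On this event, $x=X_{\sigma_0}$ satisfies $1\le\theta x\le3$. Play Arm 2 from there until the crowd reaches $0$ or $N$. At all other times, play Arm 1. By (6) and (7), the gain over $V^1(x)$ is at least
$$\tfrac v2\,e^{-\theta x}\,s(1-e^{-s\epsilon x})-CN^2L\ \ge\ cv\epsilon N/L-CN^2L.$$
Therefore $V_+^*(x_0)-V^1(x_0)\gtrsim Q$.

**(II) A gain in $M_+$ is a loss in $M_-$.** Let $a_t=X_t-a_{t,1}$. For $x\ge1$, let
$$h(x)=\mathbb E[H(S'+2)-H(S')]\ge0,$$
where $S'$ is a sum of $x-1$ independent $\mathsf B_\theta$ variables. Set $h(0)=0$.

Move the subjects of a batch off Arm 1 one at a time. Each move changes the probability of growth 2 by an amount between $c\epsilon$ and $\epsilon$. The joint law of the other growths always has density between $1/e$ and $e$ relative to their law under Arm 1. So the advantage, relative to $V^1$, of moving $a$ subjects is at most $C\epsilon ah(x)$ in $M_+$, and at most $-a/2-c\epsilon ah(x)$ in $M_-$.

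Let $\mathcal T$ be an independent time with $\mathbb P(\mathcal T>t)=\gamma^t$, and set
$$\Xi=\epsilon\sum_{t<\mathcal T}a_th(X_t).$$
By the performance difference identity (Kakade and Langford, 2002), $V^{\mathfrak A}-V^1$ is the expected discounted sum of advantages. With (I), this gives
$$\langle a_t\rangle_-\le2R,\qquad\mathbb E_-\Xi\le CR,\qquad Q\lesssim R+\mathbb E_+\Xi.\tag{8}$$

**(III) Change of measure.** Property 5, for the one-armed instance with value $H$, gives $h(x)\lesssim N+\Lambda\theta W(x)$. In either $M_\pm$, the largest exponent $\theta'$ lies in $[\theta,\theta+1/N]$. By (2), every batch of size $x$ satisfies $W(x)\le e\,\mathbb Ee^{-\theta'S}$. Property 6 thus gives a number $\Gamma\lesssim\epsilon N^2T=Q$ such that
$$\epsilon\langle X_th(X_t)\rangle\le\Gamma$$
for every policy and initial crowd. Expand $\Xi^2$ and condition at the earlier of the two times. Since $\mathcal T$ is memoryless, this gives $\mathbb E_+\Xi^2\le2\Gamma^2$.

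Let $P_\pm$ be the laws of the history up to $\mathcal T$. The chain rule gives
$$\mathrm{KL}(P_-\|P_+)\le C\epsilon^2\langle a_t\rangle_-\le CR/Q.$$
By a maximal coupling, Cauchy–Schwarz and Pinsker's inequality,
$$\mathbb E_+\Xi\le\mathbb E_-\Xi+\Gamma\sqrt{2\,\mathrm{TV}(P_+,P_-)}\lesssim R+Q(R/Q)^{1/4}.$$
With (8), we get $1\lesssim R/Q+(R/Q)^{1/4}$, so $R\gtrsim Q$. ∎

*Proof of Theorem 4(2–3).* The first action does not depend on the instance. Choose $k$ with $\mathbb Ea_{0,k}\le x_0/K$.

**Case (c).** All rewards are 1, Arm $k$ has law $\mathsf B_\theta$, and the other arms have growth 0. Then $V^*=H$. By (2), (6) and Jensen's inequality, the regret is at least
$$\gamma v\big(W(x_0/K)-W(x_0)\big)-CN^2L\ \gtrsim\ N^2\tau^{1-\alpha/K}.$$

**Case (a).** By part 1, we may assume $\alpha\le1/3$. All rewards are $-1$, Arm $k$ has law $\mathsf B_\theta$, and the other arms have law $\mathsf B_1$. Then $V^*=-H$. With probability at least $1/3$, at least $x_0/4$ subjects receive $\mathsf B_1$, for which $\phi(\theta)\le-c\theta$. Hence $\mathbb EW(S_0)\le\frac56W(x_0)$. By (6), the regret is at least
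$$\gamma vW(x_0)/6-CN^2L\ \gtrsim\ N^2\tau^{1-\alpha}.$$

**Case (b).** All rewards are 1. Arm $k$ has law $\mathsf B_{-\beta}$ with $\beta=4/x_0$, of mean $m\in[1-2/x_0,1)$. The other arms have growth 0. The algorithm earns at most $x_0+x_0/(2(1-\gamma m))$.

Always playing $k$ earns $(x_0-\gamma\langle O_t\rangle)/(1-\gamma m)$, where $O_t=S_t-X_{t+1}$ is the overflow. Under this policy,
$$\mathbb Ee^{\beta S_t}=\mathbb Ee^{\beta X_t},\qquad e^{\beta S_t}-e^{\beta X_{t+1}}\ge\beta e^{\beta N}O_t.$$
Summing gives $\mathbb E\sum_tO_t\le1/\beta=x_0/4$. The regret is at least $x_0/(4(1-\gamma m))-x_0\ge cN^2$. ∎

**Remark 1 (The on-expectation policy has linear worst-case regret).** Under the conditions of Theorem 1, let $e^{uN}=\tau^{2/3}$. Give Arm 1 reward 1 and law $\mathsf B_u$. Give Arm 2 reward $1/2$ and law $\frac12\delta_1+\frac12\mathsf B_{2u}$.

Arm 1 has the larger reward and the larger mean growth, so the on-expectation policy always plays it. By Property 2, it earns at most $CN^2\tau^{2/3}=o(NT)$. Arm 2 has exponent $2u$. By Property 3, it keeps the crowd above $\alpha N/8$ for $T$ batches with probability $1-o(1)$, and so earns at least $cNT$.

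## 6 Conclusion

We determined the minimax regret of batched bandits with crowd externalities in all three cases of the model. Two costs govern it. Dividing the initial crowd among unknown arms costs $N^2\tau^{1-\alpha/K}$, and learning how to act near extinction costs $N^2\tau^{2/3}$. Up to logarithmic factors, there is no other cost, although extinction is irreversible and no arm is safe.

**Perspectives.** We have not optimized the logarithmic factors or the dependence of the constants on $K$. Algorithm 1 uses the discount, and we do not know whether one algorithm can be optimal for all discounts at once. Unbounded growths and crowds with several types of subjects also remain open.

## References

- Ben-Porat, O., Cohen, L., Leqi, L., Lipton, Z. C., and Mansour, Y. (2022). Modeling attrition in recommender systems with departing bandits. arXiv:2203.13423.
- Cesa-Bianchi, N., Lugosi, G., and Stoltz, G. (2006). Regret minimization under partial monitoring. *Mathematics of Operations Research*.
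- Du, Y. and Chen, W. (2022). Branching reinforcement learning. arXiv:2202.07995.
- Kakade, S. and Langford, J. (2002). Approximately optimal approximate reinforcement learning. *ICML*.
- Kumar, R. and Kleinberg, R. (2022). Non-monotonic resource utilization in the bandits with knapsacks problem. arXiv:2209.12013.
- Laroche, R., Safsafi, O., Féraud, R., and Broutin, N. (2021). Batched bandits with crowd externalities. arXiv:2109.14733.
- Perchet, V., Rigollet, P., Chassang, S., and Snowberg, E. (2016). Batched bandit problems. *Annals of Statistics*.
- Riou, C., Honda, J., and Sugiyama, M. (2022). The survival bandit problem. arXiv:2206.03019.
- Rogozin, B. A. (1961). An estimate for concentration functions. *Theory of Probability and Its Applications*.

## Appendix: Proofs

We use two facts about the total growth $S=\sum_iG_i$ of a fixed batch, with mean $m$. First, $\operatorname{Var}S\le bm$, so Bernstein's inequality gives, for a suitable constant $A$,
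$$\mathbb P(|S-m|>w(m))\le T^{-10},\qquad w(m)=A(\sqrt{mL}+L).\tag{9}$$
Second, the Kolmogorov–Rogozin inequality (Rogozin, 1961) states that independent integer variables satisfy
$$\max_j\mathbb P(S=j)\le C\Big(\sum_i\big(1-\max_j\mathbb P(G_i=j)\big)\Big)^{-1/2}.$$
Each summand is at least $\min(p,\mathbb P(G_i\ge1))\ge p\,\mathbb EG_i/b$. Hence
$$\max_j\mathbb P(S=j)\le C/\sqrt m.\tag{10}$$

### Proof of Property 1

The derivative $\phi''(u)$ is the variance of an exponentially tilted law on $\{0,\dots,b\}$, so it is at most $b^2$. If $\mu<-1/2$, then $\phi'\ge1/2$ and $\theta=0$, and the claims follow.

Otherwise $\mathbb P(G\ge1)\ge1/(2b)$ and $\mathbb P(G=0)\ge p$, so $\phi''\ge c$ on the stated interval. The function
$$\chi(u)=\phi(u)/u=\int_0^1\phi'(tu)\,dt$$
then has derivative in $[c,C]$, with $\chi(0)=-\mu$. If $\mu>0$, it vanishes at $\theta$. If $\mu\le0$, then $\theta=0$. All the claims follow, using $\phi'=\chi+u\chi'$ for the last one. ∎

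### Proof of Property 2

Take $u=\theta+1/N$. Every arm used has $\phi_k(u)\ge c/N^2$. By (2) and $X_{t+1}\le S_t$,
$$\mathbb E[e^{-uX_{t+1}}-e^{-uX_t}]\ge cN^{-2}e^{-\theta N}\,\mathbb EX_t.$$
Sum over $t$ and use $1-e^{-ux}\le2(1-W(x))$. This gives the first bound.

Next, $1-W(X_t)$ is a supermartingale, and concavity gives $X_t\le N(1-W(X_t))/(1-e^{-1})$. So $\langle X_t\rangle\le CNT(1-W(x))$. Combining the two estimates gives the second bound. ∎

### Proof of Property 3

Let $O_j=S_j-Z_{j+1}$. Since $\phi(u)\le0$ forces $\mu\ge0$,
$$\mathbb E\sum_{j<t}O_j=z-\mathbb EZ_t+\mu\sum_{j<t}\mathbb EZ_j\le y(1+t\mu).$$
Moreover, $e^{-uZ_{j+1}}\le e^{-uS_j}+ue^{-uy}O_j$. By (2), the process $e^{-uZ_j}-ue^{-uy}\sum_{i<j}O_i$ is a supermartingale. Apply optional stopping, and then Markov's inequality. ∎

### Proof of Property 4

Leaving the last step uncapped makes $W$ of the stopped crowd a supermartingale. This gives $\mathbb P(X_\sigma=0)\le W(x)$.

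For the other bounds, truncate the last step at $\bar y=y+Cw(y)$ instead. Consider a batch of size $1\le z<y$, whose total growth has mean $m\ge z$. Either $m-w(m)\ge y$, or $m+w(m)\le\bar y$. By (9), one of the events $\{S\ge y\}$ and $\{S\le\bar y\}$ has probability at least $1-T^{-10}$.

Let $f(z)=(1+z)\ln(1+z)$. In both situations,
$$\mathbb EW(S\wedge\bar y)\le W(z)+T^{-10},\qquad\mathbb Ef(S\wedge\bar y)\ge f(z)+c.$$
In the first situation, this follows from $y\ge z+1$. In the second, the truncation is negligible. The bound on $W$ then follows from (2). The bound on $f$ follows from $\operatorname{Var}S\ge pz$ and $f''\ge1/(1+bz)$ on $[0,bz]$.

Optional stopping gives $\mathbb E\sigma\le C(f(\bar y)-f(x))\le CLd\le T^2$. With $P_0=\mathbb P(X_\sigma=0)$, it also gives
$$P_0+(1-P_0)W(\bar y)\le W(x)+T^{-8}.$$
Conclude using $W(x)-W(\bar y)\le C\theta dW(x)$ and $W(\bar y)\le W(y)$. ∎

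### Proof of Property 5

Let $V_n$ be the value iterates started from $V_0=0$, extended as constants beyond $N$, and let $U_n=|V_n|$.

**Item 1.** This monotonicity is also observed by Laroche et al. Argue by induction on $n$. If some arm has positive reward, give it to an additional subject, which shows $V_{n+1}(x+1)\ge V_{n+1}(x)$. In Case (a), delete a subject, which shows the reverse inequality. In both situations $V_n(0)=0$.

**Item 2, Cases (b–c).** We show by induction that $V_n(x)/x$ is nonincreasing. Take an optimal action at $x+1\le N$, and delete a uniformly random subject $i$. When $S>0$, the induction hypothesis gives
$$V_n(S-G_i)\ge(1-G_i/S)V_n(S).$$
Averaging over $i$ gives $V_{n+1}(x)\ge\frac x{x+1}V_{n+1}(x+1)$. In the limit,
$$U(x+1)-U(x)\le\frac{U(x+1)}{x+1}\le CN,$$
by Property 2 with exponent $1/N$.

**Item 2, Case (a).** Let $J(z)$ be the expected total number of pulls from crowd $\min(z,N)$ when the arm with the smallest exponent is always played. We show by induction that
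$$U_n(x+z)\le U_n(x)+J(z).$$
Since $J$ is nondecreasing, it suffices to treat $x+z\le N$. Serve $x$ subjects optimally, and give that arm to the other $z$. If $S'$ is their total growth, the additional cost is at most $z+\mathbb EJ(S')=J(z)$. Finally, $J(1)\le CN$ by Property 2.

**Item 3.** Take $x<y\le N$, with $\sigma$ as in Property 4. In Cases (b–c), play the arm with the largest exponent until $\sigma$, and play optimally afterwards. In Case (a), follow an optimal policy throughout. Property 4 applies to both policies, and in both situations
$$U(x)\ge U(y)\,\mathbb E[\gamma^\sigma;X_\sigma\ge y]-N\mathbb E\sigma.$$
Since $U(y)\le NT$, it follows that
$$U(y)-U(x)\le2N\mathbb E\sigma+U(y)\mathbb P(X_\sigma=0).$$

Property 2 gives $U(y)\le C\Lambda(1-W(y))$. Here it is applied to an optimal policy in Cases (b–c), and to the arm with the smallest exponent in Case (a). The first probability bound of Property 4, with $y=N$, proves the first claim. The second gives
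$$U(y)-U(x)\lesssim(y-x+w(y))\big(N+\Lambda\theta W(x)\big).\tag{11}$$
This extends to all integers $0\le x<y$, because $U$ is constant beyond $N$.

Now let $m=\mathbb ES$ and $w=w(m)$. By (9), we may discard the event $|S-m|>w$.

If $m\le L^3$, apply (11) to the pair $(S,S+b)$. The factor $b+w(S+b)$ is $\lesssim1$, and the claim follows.

If $m>L^3$, then $w\le2A\sqrt{mL}\le m/2$. By (10), telescoping and (11),
$$\mathbb E[U(S+b)-U(S)]\le1+\frac{Cb}{\sqrt m}\Big(U(\lfloor m+w\rfloor+b)-U(\lceil m-w\rceil)\Big)\lesssim N+\Lambda\theta W(m-w).$$
If $\theta m\le2L$, then $\theta w\le4A$, so $W(m-w)\le CW(m)\le C\,\mathbb EW(S)$ by Jensen's inequality. Otherwise $W(m-w)\le1/T$, and the last term is at most $CN$. ∎

### Proof of Property 6

The conditional mean of $X_{t+1}-X_t$ is at most $\bar\mu N-\sum_ka_{t,k}\Delta_k$. By (1),
$$\Big\langle\sum_ka_{t,k}\Delta_k\Big\rangle\le\bar\mu NT+2N.$$
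Divide by $\bar\mu\ge1/N$ to obtain the first claim.

For the second claim, consider one batch of size $x$, with action $a$, total growth $S$ and next crowd $X'$.

**(I) $\theta=\max_k\theta_k$.** Let $\Phi=\sum_ka_k\phi_k(\theta)\ge0$ and $\overline W=\mathbb EW(S)=W(x)e^\Phi$. The function
$$\psi(z)=((b+1)N-z)W(z)$$
is decreasing on $[0,bN]$. Differentiating (2) and using Property 1 gives $\mathbb E[SW(S)]\le x(1-c\theta)\overline W$. Hence
$$\mathbb E\psi(X')-\psi(x)\ge\overline W\big(N(1-e^{-\Phi})+c\theta x\big).$$

Jensen's inequality and $\phi_k(\theta)\ge0$ give $\phi_k(\theta)\ge\theta\Delta_k$. Also $\bar\mu\ge\max(1/N,c\theta)$. Therefore
$$\theta\sum_ka_k(\omega_k-1)\le\min(N\Phi,CN)\le CN(1-e^{-\Phi}).$$
So $\theta\overline W\sum_k\omega_ka_k\le C(\mathbb E\psi(X')-\psi(x))$. By (1), the discounted sum of the left-hand side is at most $CN$. Multiply by $\Lambda\le NT$.

**(II) $\theta=\min_k\theta_k$.** All drifts are positive, so $\omega_k=1$. Define $\beta$ by $2\beta=\theta-1/(2N)$, and let
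$$\psi(z)=(e^{\beta(N-z)}-1)_+^2.$$
Then $\psi(X')=\psi(S)$ and $0\le\psi\le e^{\theta N}$. Set $Z=e^{\beta(N-S)}$ and $\zeta=(\mathbb EZ^2)^{1/2}$.

Property 1 gives $\phi_k(2\beta)\le-c\theta/N$ and $\phi_k(2\beta)-2\phi_k(\beta)\le C\theta^2$. By (2),
$$e^{\beta(N-x)}\ge\zeta(1+c\theta x/N),\qquad\mathbb EZ\ge\zeta(1-C\theta^2x).$$
The first inequality and convexity give
$$\psi(x)\ge(\zeta-1)_+^2+c\,\theta x\,\zeta(\zeta-1)/N.$$
With $\zeta_1=\min(1,\zeta)$, the second gives
$$\mathbb E\psi(X')\le\mathbb E(Z-\zeta_1)^2=(\zeta-\zeta_1)^2+2\zeta_1(\zeta-\mathbb EZ)\le(\zeta-1)_+^2+C\theta^2x\zeta.$$

Write $\lambda=\theta N\ge1$. Subtracting, and absorbing the term linear in $\zeta$,
$$\mathbb E\psi(X')-\psi(x)\le\frac{\theta x}N\big(-c\zeta^2+C\lambda^2\big).$$
Since $\mathbb EW(S)\le2e^{-\lambda}\zeta^2$, inequality (1) yields
$$\theta\langle X_tW(S_t)\rangle\le CN+CT\lambda^3e^{-\lambda}.$$
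Finally, $\Lambda\le NT$, and treating $\lambda\le L$ and $\lambda>L$ separately gives $\Lambda\lambda^3e^{-\lambda}\le N^2L^3$. Multiplying by $\Lambda$ therefore gives at most $CN^2TL^3$. ∎
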